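\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear]{natbib}
\usepackage{times}
\allowdisplaybreaks

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{claim}{Claim}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pn}{\mathbb{P}_n}
\newcommand{\var}{\mathrm{var}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\eY}{\widehat{Y}}
\newcommand{\sbar}{\bar{s}}

\begin{document}

\title{\textbf{\Large Causal Inference on Distribution Functions from Noisy Replicates:\\ Minimax Rates and the Exact Root-$n$ Threshold}}
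\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In causal studies with distribution-valued outcomes, the outcome of each unit has to be estimated. The doubly robust theory of Lin, Kong and Wang requires these estimates to have Wasserstein error $o(n^{-1/2})$, and the recent minimax theory for barycentres requires independent observations within units. We determine the accuracy that is needed when each unit supplies $r\ge1$ conditionally independent, unbiased estimates of its distribution function, with standard error $\delta$ and arbitrary dependence inside each estimate. For a causal effect map of smoothness $s\ge 1/2$, the minimax cost of measurement is
\[
\omega=\Big(\frac{\delta^{\kappa}}{r}\Big)^{s}+\Big(\frac{\delta}{\sqrt{r\log n}}\Big)^{s},\qquad \kappa=\frac{2\lceil r/2\rceil}{2\lceil r/2\rceil+s-1/2},
\]
jointly in $n$, $r$ and $\delta$. A doubly robust estimator attains this rate without knowledge of $s$. Under the usual nuisance conditions it has the same Gaussian limit as if the outcomes were observed whenever $\omega=o(n^{-1/2})$, and this condition is necessary for any estimator to do so uniformly. For outcomes with bounded densities and fixed odd $r$, we also find the exact threshold for the Wasserstein error.
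\end{abstract}

\section{Introduction}\label{sec:intro}

Many studies ask how a treatment changes a whole distribution attached to each subject. \citet{lin} formalized this question through the causal effect map, which contrasts the Wasserstein barycentres of the potential outcomes. The distribution of a subject is rarely seen, however. It is estimated from measurements that tend to be dependent in ways the analyst cannot model.

\begin{example}[Daily Activity Records]\label{ex:days}
A wearable device records activity intensity every minute for a week, and the outcome of interest is the subject's habitual distribution of intensity. Readings within a day are serially dependent and follow a circadian rhythm, so they do not form a random sample. It is more plausible that the seven daily empirical distribution functions are independent replicates that fluctuate around the habitual one.
\end{example}

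The main theorems of \citet[Theorems 3 and 4]{lin} accept any estimates of the $n$ outcomes. They give root-$n$ inference when the Wasserstein error $\alpha_n$ of these estimates satisfies $\alpha_n=o(n^{-1/2})$. Each subject must therefore be measured more precisely than the population effect is to be estimated.

Other work on this measurement problem concerns $N$ independent draws from each unit. \citet{bigot} bounded the risk of the empirical barycentre, and \citet{zhoumuller} studied regression with empirical measures. \citet{peng} showed that the barycentre is not identified for bounded $N$, and restored identification through parametric binomial mixtures. Closest to our work, \citet[Theorem 3.1]{bhp} proved that the minimax rate for the barycentre is
\begin{equation}\label{eq:bhp}
n^{-1/2}+N^{-s}+(N\log n)^{-s/2}.
\end{equation}
Here $s=1/2$ for unrestricted distributions, and $s>1$ when the individual densities are bounded below and have H\"older smoothness $s-1$. Their estimator uses the exact law of the order statistics of a random sample, which is not available in Example \ref{ex:days}.

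We take as data $r$ noisy replicates of each distribution function, and restrict the noise of a replicate only through its mean and variance. Our results advance the existing theory in three respects.

First, we obtain the minimax rate for every sample size, number of replicates and noise level, together with a necessary and sufficient condition for the root-$n$ expansion of \citet{lin}. Their cross-fitting theorem and the rate \eqref{eq:bhp} arise at the two extreme noise levels. Between these extremes the rate has a new exponent, which improves only when $r$ reaches the next odd number.

Second, the gain is polynomial. Suppose that a day in Example \ref{ex:days} has the variance of $N$ independent readings. In the worst case $\alpha_n=o(n^{-1/2})$ requires $N\gg n^2$. If the effect map has three derivatives, the exact requirement is $N\gg n^{3/4}$ with one or two days and $N\gg n^{7/16}$ with seven. Only the effect has to be smooth; the outcomes and the two barycentres may have atoms and gaps.

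Third, the condition on $\alpha_n$ itself can be relaxed. For unbiased replicates of outcomes with bounded densities, and again three derivatives, the exact requirement is $\alpha_n=o(n^{-3/8})$ with one replicate and $\alpha_n=o(n^{-7/24})$ with seven.

Section \ref{sec:background} recalls the causal effect map. Section \ref{sec:method} introduces the measurement model and the estimator, and Section \ref{sec:theory} states the upper and lower bounds. Section \ref{sec:discussion} discusses their limits. The theorems are proved in the Supplementary Material, which follows the references.

\section{Background}\label{sec:background}

\subsection{The causal effect map}

We use the framework of \citet{lin}. Outcomes are distribution functions on a bounded interval, which we rescale to $[0,1]$. Write $F^{-1}(u)=\inf\{t:F(t)\ge u\}$, and let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2[0,1]$. The Wasserstein distance is $W_2(F,G)=\|F^{-1}-G^{-1}\|$.

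Let $A\in\{0,1\}$ be the treatment, $X$ the covariates, $Y(0)$ and $Y(1)$ the potential outcomes, and $Y=Y(A)$. The triples $(A_i,X_i,Y_i)$, $i=1,\ldots,n$, are independent copies of $(A,X,Y)$, and $n\ge3$. The barycentre of $Y(a)$ has quantile function $\E\{Y(a)^{-1}\}$, and the causal effect map is
\[
\Delta=\E\{Y(1)^{-1}\}-\E\{Y(0)^{-1}\}.
\]
For a continuous reference distribution $\lambda$, the map of \citet{lin} is $\Delta\circ\lambda$. Composition with $\lambda$ is an isometry from $L^2[0,1]$ into $L^2(\lambda)$, and $(\widehat\Delta\circ\widehat\lambda)\circ\widehat\lambda^{-1}\circ\lambda=\widehat\Delta\circ\lambda$ for any continuous estimate $\widehat\lambda$. Our results for $\Delta$ therefore carry over to their formulation with any such $\lambda$ and $\widehat\lambda$.

\subsection{Identification and doubly robust estimation}

\begin{assumption}[Ignorability]\label{a:ign}
For $a=0,1$, $A$ is independent of $Y(a)$ given $X$.
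\end{assumption}

\begin{assumption}[Positivity]\label{a:pos}
For some $\epsilon>0$, $\pi(X)=P(A=1\mid X)$ lies in $[\epsilon,1-\epsilon]$.
\end{assumption}

Put $m_a(X)=\E(Y^{-1}\mid A=a,X)$ and
\[
w=\frac{A}{\pi(X)}-\frac{1-A}{1-\pi(X)},\qquad \varphi=m_1(X)-m_0(X)+w\{Y^{-1}-m_A(X)\}.
\]
Under these assumptions $\Delta=\E\varphi$. Building on \citet{robins} and \citet{dml}, \citet{lin} substitute estimates of $\pi$, $m_a$ and $Y_i$ into $\Pn\varphi$, where $\Pn$ averages over units. Their main conclusion is the expansion
\begin{equation}\label{eq:expansion}
\sqrt n(\widehat\Delta-\Delta)=\sqrt n(\Pn-\E)\varphi+o_P(1)\quad\text{in }L^2[0,1].
\end{equation}
Among their conditions are that the nuisance errors tend to zero, that their product is $o(n^{-1/2})$, and that $\alpha_n=o(n^{-1/2})$. The last condition is the one we replace.

\section{Causal Inference from Noisy Replicates}\label{sec:method}

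\subsection{The measurement model}

For unit $i$ we observe $A_i$, $X_i$ and random distribution functions $\eY_{i1},\ldots,\eY_{ir}$ on $[0,1]$, called replicates. Throughout, $q=\lceil r/2\rceil$, $\beta\in[0,1]$ and $\delta\in[0,1/2]$.

\begin{assumption}[Replicates]\label{a:rep}
There are latent variables $U_i$ such that $(A_i,X_i,Y_i)$ is a function of $U_i$ and the following hold.
\begin{enumerate}[label=\textup{(\alph*)}]
\item The vectors $(U_i,\eY_{i1},\ldots,\eY_{ir})$ are independent over $i$. Given $U_i$, the replicates are independent and have a common mean $\bar Y_i(t)=\E\{\eY_{il}(t)\mid U_i\}$.
\item With $v_i(t)=\max_l\var\{\eY_{il}(t)\mid U_i\}$,
\[
\E W_2^2(\bar Y_i,Y_i)\le\beta^2,\qquad \E\int_0^1v_i(t)^q\,\dd t\le\delta^{2q}.
\]
\end{enumerate}
\end{assumption}

Thus $\beta$ measures systematic error and $\delta$ measures noise. The second bound holds whenever $v_i(t)\le\delta^2$. The noise law is unknown and may depend on the unit, its treatment and its outcome. Empirical distribution functions of observations with marginal distribution $Y_i$ have $\beta=0$, however dependent the observations are.

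Two earlier models are special cases. Arbitrary estimates as in \citet{lin} correspond to $r=1$ and $U_i=(A_i,X_i,Y_i,\eY_{i1})$, so that $\delta=0$ and $\beta=O(\alpha_n)$. Independent draws correspond to $r=N$ replicates that are point masses, so that $\beta=0$ and $\delta=1/2$.

Fix an integer $\sbar\ge2$, and let $H^{\sbar}$ be the Sobolev space of that order. For $1/2\le s\le\sbar$, let $\cB^s(L)$ consist of those $f$ for which, for every $h\in(0,1]$, some $f_h\in H^{\sbar}[0,1]$ satisfies
\[
\|f-f_h\|+h^{\sbar}\|f_h\|_{H^{\sbar}}\le Lh^s.
\]
For $s<\sbar$ this is a ball of the Besov space $B^s_{2,\infty}$. It contains H\"older and Sobolev balls of order $s$, and involves no boundary condition.

\begin{assumption}[Smoothness]\label{a:smooth}
$\Delta\in\cB^s(L)$ for some $s\in[1/2,\sbar]$ and $L>0$.
\end{assumption}

By Lemma \ref{lem:frame}(d), every causal effect map satisfies this assumption with $s=1/2$.

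\subsection{Bias correction by interpolation}

If $\Phi(x)=\int_x^1f(u)\,\dd u$, then $F^{-1}(u)=\int_0^1I\{F(t)<u\}\,\dd t$ gives the classical representation
\begin{equation}\label{eq:L}
\langle F^{-1},f\rangle=\int_0^1\Phi\{F(t)\}\,\dd t.
\end{equation}
We therefore need to estimate a smooth function of a mean from a few independent unbiased estimates. A common device is to expand $\Phi$ around one estimate and to use the others to estimate the Taylor polynomial without bias \citep{jiao,zlz,kl}. Its remainder involves high moments of the noise. We instead interpolate $\Phi$ at several independent estimates. Let $\Phi[x_1,\ldots,x_l]$ denote divided differences, extended to repeated nodes by continuity, and define
\[
Q_\Phi(x,y)=\sum_{l=0}^{p-1}\Phi[x_1,\ldots,x_{l+1}]\prod_{k=1}^l(y_k-x_k),\qquad x\in[0,1]^p,\ y\in[0,1]^{p-1}.
\]
For $p=1$ this is $\Phi(x_1)$. For $p=2$ it is the secant of $\Phi$ through $x_1$ and $x_2$, evaluated at $y_1$.

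\begin{proposition}\label{prop:newton}
Let $\Phi\in C^{2p}[0,1]$. Let the $2p-1$ coordinates of $(x,y)$ be independent, with mean $\theta$ and variance at most $v$. Then
\[
|\E Q_\Phi-\Phi(\theta)|\le\frac{\|\Phi^{(2p)}\|_\infty}{(2p)!}\,v^p,\qquad
\big[\E\{Q_\Phi-\Phi(\theta)\}^2\big]^{1/2}\le2\sum_{l=1}^p\frac{\|\Phi^{(l)}\|_\infty}{l!}(2v)^{l/2}.
\]
\end{proposition}

\begin{proof}
Averaging over $y$ turns $Q_\Phi$ into Newton's interpolation polynomial evaluated at $\theta$. By the formula for the interpolation error,
\[
\E Q_\Phi-\Phi(\theta)=(-1)^{p+1}\E\Big\{\Phi[x_1,\ldots,x_p,\theta]\prod_{k=1}^p(x_k-\theta)\Big\}.
\]
For $k=1,\ldots,p$ in turn, substitute $\Phi[x_k,z]=\Phi[\theta,z]+(x_k-\theta)\Phi[x_k,\theta,z]$, where $z$ lists the other nodes. The first term does not involve $x_k$ and is multiplied by $x_k-\theta$, so it contributes nothing. After $p$ steps,
\[
\E Q_\Phi-\Phi(\theta)=(-1)^{p+1}\E\Big\{\Phi[x_1,\ldots,x_p,\underbrace{\theta,\ldots,\theta}_{p+1}]\prod_{k=1}^p(x_k-\theta)^2\Big\}.
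\]
A divided difference on $l+1$ nodes is bounded by $\|\Phi^{(l)}\|_\infty/l!$, which gives the first inequality. The second follows from Minkowski's inequality, since $|\Phi(x_1)-\Phi(\theta)|\le\|\Phi'\|_\infty|x_1-\theta|$ and $\E\prod_{k\le l}(y_k-x_k)^2\le(2v)^l$.
\end{proof}

\subsection{Estimation}

Lemma \ref{lem:frame} constructs smooth functions $\psi_j,\psi_j^*$, $j\ge1$, such that $f=\sum_j\langle f,\psi_j^*\rangle\psi_j$ for all $f\in L^2[0,1]$. It also gives a constant $B\ge1$, depending only on $\sbar$, that controls the derivatives of $\Phi_j(x)=\int_x^1\psi_j^*(u)\,\dd u$. Set
\begin{gather*}
p=\min(q,\lceil\log n\rceil),\qquad d=\lfloor r/(2p-1)\rfloor,\qquad \tau=\delta/\sqrt d,\\
J_n=\frac{p}{24B\sbar\tau},\qquad b_j=\frac{(Bj\tau)^{2p}}{\epsilon j(2p)!},
\end{gather*}
with $J_n=\infty$ if $\delta=0$. The estimator is computed in four steps.
\begin{enumerate}[label=(\roman*)]
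\item For each unit, average the replicates within $2p-1$ disjoint groups of size $d$. Let $x_i(t)$ collect the first $p$ averages at $t$, and $y_i(t)$ the others. Form $\widehat Z_i=(\widehat Z_{ij})_{j\le J_n}$, where
\[
\widehat Z_{ij}=\int_0^1Q_{\Phi_j}\{x_i(t),y_i(t)\}\,\dd t.
\]
\item Divide the units into a fixed number $K\ge2$ of folds of comparable sizes. From the data outside fold $k$, compute a propensity score estimate $\widehat\pi_k$ and regressions $\widehat m_{a,k}(X)$ of $\widehat Z$ on $X$ in arm $a$.
\item Let $\widehat w$ be $w$ with $\widehat\pi_k$ in place of $\pi$. Using for each unit the fits indexed by its own fold, compute
\[
\widehat c=\Pn\big[\widehat m_1(X)-\widehat m_0(X)+\widehat w\{\widehat Z-\widehat m_A(X)\}\big].
\]
\item Shrink each coefficient by $b_j$, and put
\begin{equation}\label{eq:est}
\widehat\Delta=\sum_{j\le J_n}\mathrm{sign}(\widehat c_j)\,(|\widehat c_j|-b_j)_+\,\psi_j.
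\end{equation}
\end{enumerate}
Here $b_j$ bounds the bias that the noise leaves in $\widehat c_j$. Soft thresholding at a bound on a deterministic error follows \citet{donoho}, and it removes the need to know $s$ or $L$. When $\delta=0$ there is no shrinkage or truncation, and \eqref{eq:est} is the cross-fitting estimator of \citet{lin}, written in coordinates.

\section{Asymptotic Properties}\label{sec:theory}

The constants $s,\sbar,L,\epsilon,K$ are fixed. The law of the data and the numbers $r,\delta,\beta$ may vary with $n$ in any way, so the bounds below are uniform. Write $|\cdot|$ for the $\ell^2$ norm, $\cC f=(\langle f,\psi_j^*\rangle)_{j\le J_n}$, and $Z_i=\cC Y_i^{-1}$.

\begin{assumption}[Nuisance estimates]\label{a:nuis}
For all $a$ and $k$, $\widehat\pi_k$ takes values in $[\epsilon,1-\epsilon]$, and
\[
\int(\widehat\pi_k-\pi)^2\,\dd P_X=O_P(\varrho_\pi^2),\qquad\int|\widehat m_{a,k}-m_a^\circ|^2\,\dd P_X=O_P(\varrho_m^2).
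\]
Here either \textup{(a)} $m_a^\circ(X)=\E(Z\mid A=a,X)$, or \textup{(b)} the vectors in Assumption \ref{a:rep}\textup{(a)} are identically distributed and $m_a^\circ(X)=\E(\widehat Z\mid A=a,X)$.
\end{assumption}

Neither $\varrho_\pi$ nor $\varrho_m$ is yet required to tend to zero. Under version (b), $\varrho_m$ is the error of an ordinary regression with observed responses, so it places no hidden demand on the accuracy of the replicates. The cost of the noise is
\begin{equation}\label{eq:omega}
\omega=\Big(\frac{\delta^{\kappa}}{r}\Big)^{s}+\Big(\frac{\delta}{\sqrt{r\log n}}\Big)^{s},\qquad\kappa=\frac{2q}{2q+s-1/2}.
\end{equation}

\begin{theorem}\label{thm:upper}
Under Assumptions \ref{a:ign}--\ref{a:nuis}, the estimator \eqref{eq:est} satisfies
\begin{equation}\label{eq:main}
\|\widehat\Delta-\Delta-(\Pn-\E)\varphi\|=O_P\big\{\beta+\omega+\varrho_m\varrho_\pi+n^{-1/2}(\varrho_m+\varrho_\pi+n^{-1/(8s)})\big\}.
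\end{equation}
In particular:
\begin{enumerate}[label=\textup{(\roman*)}]
\item if $\varrho_m+\varrho_\pi=O(1)$, then $\|\widehat\Delta-\Delta\|=O_P(n^{-1/2}+\beta+\omega+\varrho_m\varrho_\pi)$;
\item if $\varrho_m+\varrho_\pi=o(1)$, $\varrho_m\varrho_\pi=o(n^{-1/2})$ and $\beta+\omega=o(n^{-1/2})$, then \eqref{eq:expansion} holds. For a fixed law of $(A,X,Y)$, the weak limit of $\sqrt n(\widehat\Delta-\Delta)$ in $L^2[0,1]$ is then the centred Gaussian process with the covariance of $\varphi$.
\end{enumerate}
\end{theorem}

The next theorem shows that the measurement terms cannot be improved, even in a randomized trial. Let $\cP_n$ be the set of laws of one unit that have no covariates, have $\pi=1/2$, and satisfy Assumptions \ref{a:ign}--\ref{a:smooth}. Units are drawn independently from a member of $\cP_n$.

\begin{theorem}\label{thm:lower}\
\begin{enumerate}[label=\textup{(\roman*)}]
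\item There is $c>0$, depending only on $s,\sbar,L$, such that for all $n,r,\delta,\beta$ and every estimator $\check\Delta$,
\[
\sup_{P\in\cP_n}P\big\{\|\check\Delta-\Delta\|\ge c(n^{-1/2}+\beta+\omega)\big\}\ge1/4.
\]
\item If some estimator satisfies \eqref{eq:expansion} along every sequence of laws from $\cP_n$, then $\beta+\omega=o(n^{-1/2})$.
\end{enumerate}
\end{theorem}

In $\cP_n$ we may take $\widehat\pi_k=1/2$ and let $\widehat m_{a,k}$ be the training mean of $\widehat Z$ in arm $a$. By Claim \ref{c:II} below, Assumption \ref{a:nuis}(b) then holds with $\varrho_\pi=0$ and $\varrho_m=n^{-1/2}+\beta+\omega$. Hence $n^{-1/2}+\beta+\omega$ is the minimax rate, and $\beta+\omega=o(n^{-1/2})$ is necessary and sufficient for \eqref{eq:expansion} to be attainable uniformly.

\begin{remark}
Setting $\delta=0$ in Theorem \ref{thm:upper} recovers Theorem 4 of \citet{lin}. Their $\varrho_m$ refers to a fit on the exact outcomes, and their assumptions place the actual fit within $O_P(n^{-1/2})$ of it. Setting $\delta=1/2$, $\beta=0$ and $r=N$ gives the rate \eqref{eq:bhp} of \citet{bhp}, in probability. Barycentre estimation is the case in which $Y(0)$ is the point mass at zero.
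\end{remark}

\begin{remark}
For fixed $r$, $\beta=0$ and $\delta^2\asymp1/N$, we have $\omega\asymp N^{-\kappa s/2}$, and the threshold is
\[
N\gg n^{1/s+(2s-1)/(4qs)}.
\]
It is the same for $2q-1$ and $2q$ replicates. For $s>1/2$ the plug-in estimator does not attain it. For instance, let all outcomes put mass $1/2$ on each of $0$ and $1$. Let the controls be measured exactly, and let the single replicate of a treated unit put mass $1/2\pm\delta$ on $0$, with a fair sign. Then $\Delta=0$, but the plug-in bias has norm $(\delta/2)^{1/2}$.
\end{remark}

We now express the threshold through the Wasserstein error, the quantity used by \citet{lin}.

\begin{assumption}[Wasserstein error]\label{a:W}
Assumption \ref{a:rep}\textup{(a)} holds with a fixed odd $r$ and $\bar Y_i=Y_i$. Each $Y_i$ has a density bounded by a fixed $M\ge2$, and $\E\{W_2^2(\eY_{il},Y_i)\mid U_i\}\le\alpha_n^2\le1$ for all $i$ and $l$.
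\end{assumption}

Under this assumption, if $s>3/2$ we compute \eqref{eq:est} with
\begin{equation}\label{eq:deltaW}
\delta^{r+1}=\min\big\{2^{-(r+1)},\ rM\alpha_n^2(3M^2\alpha_n^2)^{(r-1)/3}\big\}.
\end{equation}
If $s\le3/2$ we keep one replicate and take $\delta=0$.

\begin{theorem}\label{thm:W}
Replace Assumption \ref{a:rep} by Assumption \ref{a:W}, also in the definition of $\cP_n$. Then Theorems \ref{thm:upper} and \ref{thm:lower} hold with $\alpha_n^{\vartheta}$ in place of $\beta+\omega$, where
\[
\vartheta=\max\Big\{1,\ \frac{4s(r+2)}{3(2r+2s+1)}\Big\},
\]
and the constants may also depend on $r$ and $M$. The exact threshold is thus $\alpha_n=o(n^{-1/(2\vartheta)})$, which is weaker than $\alpha_n=o(n^{-1/2})$ if and only if $s>3/2$.
\end{theorem}

Replicates can also be cut from one dependent series. In that case the length that \eqref{eq:bhp} calls for under independence is still sufficient.

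\begin{corollary}\label{cor:mix}
Suppose that units are independent and that, given $U_i$, unit $i$ yields $N$ observations with marginal distribution $Y_i$. Suppose that their absolute regularity coefficient at lag $l$ is at most $C_0l^{-\zeta}$, with $\zeta>\max(1,s)$. As replicates take the empirical distribution functions of $r=\lceil\log n\rceil$ blocks of length $\ell=\lfloor N/(2r)\rfloor$, separated by gaps of length $\ell$, and put $\delta^2=\ell^{-1}(1/4+2C_0\sum_{l\ge1}l^{-\zeta})$. Let Assumptions \ref{a:ign}, \ref{a:pos}, \ref{a:smooth} and \ref{a:nuis}\textup{(a)} hold, with nuisance rates as in Theorem \ref{thm:upper}\textup{(ii)}. If $n^{-1/s}N\log n\to\infty$, then \eqref{eq:expansion} holds.
\end{corollary}

\section{Discussion}\label{sec:discussion}

The two kinds of measurement error play different roles. Systematic error enters at first order, so the condition of \citet{lin} cannot be weakened for completely arbitrary estimates. Noise that is centred on the scale of distribution functions is much cheaper. Its cost \eqref{eq:omega} has two sources: the first term is a limit on identification and persists however many units are enrolled, while the second is a limit of the finite sample.

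Several questions remain. The estimator needs an upper bound on $\delta$, and its constants were chosen for the proofs; we have not studied its numerical performance. As in \citet{lin}, the limit theorem is in $L^2$, and a version in the supremum norm would need further work. Theorem \ref{thm:W} leaves the exact exponent for even $r$ open. Finally, the lower bounds concern measurement and sampling error, and make no claim about the product $\varrho_m\varrho_\pi$.

\begin{thebibliography}{99}\small

\bibitem[Bigot et~al.(2018)]{bigot} Bigot, J., Gouet, R., Klein, T., and L\'opez, A. (2018), ``Upper and lower risk bounds for estimating the Wasserstein barycenter of random measures on the real line,'' \emph{Electronic Journal of Statistics}, 12, 2253--2289.

\bibitem[Bourarach et~al.(2026)]{bhp} Bourarach, N., Heck, G., and Patilea, V. (2026), ``Minimax rates for Wasserstein barycenters and quantile covariance kernels: three sampling regimes,'' arXiv:2612.35086.

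\bibitem[Chernozhukov et~al.(2018)]{dml} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W., and Robins, J. (2018), ``Double/debiased machine learning for treatment and structural parameters,'' \emph{The Econometrics Journal}, 21, C1--C68.

\bibitem[Donoho(1995)]{donoho} Donoho, D. L. (1995), ``De-noising by soft-thresholding,'' \emph{IEEE Transactions on Information Theory}, 41, 613--627.

\bibitem[Hestenes(1941)]{hestenes} Hestenes, M. R. (1941), ``Extension of the range of a differentiable function,'' \emph{Duke Mathematical Journal}, 8, 183--192.

\bibitem[Jiao and Han(2020)]{jiao} Jiao, J. and Han, Y. (2020), ``Bias correction with jackknife, bootstrap, and Taylor series,'' \emph{IEEE Transactions on Information Theory}, 66, 4392--4418.

\bibitem[Koltchinskii and Li(2023)]{kl} Koltchinskii, V. and Li, M. (2023), ``Functional estimation in high-dimensional and infinite-dimensional models,'' arXiv:2310.16129.

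\bibitem[Lepski et~al.(1999)]{lepski} Lepski, O., Nemirovski, A., and Spokoiny, V. (1999), ``On estimation of the $L_r$ norm of a regression function,'' \emph{Probability Theory and Related Fields}, 113, 221--253.

\bibitem[Lin et~al.(2023)]{lin} Lin, Z., Kong, D., and Wang, L. (2023), ``Causal inference on distribution functions,'' \emph{Journal of the Royal Statistical Society, Series B}, 85, 378--398; arXiv:2101.01599.

\bibitem[Peng et~al.(2026)]{peng} Peng, J., Stijven, F., Wang, L., and Gilbert, P. B. (2026), ``Estimating the Wasserstein barycenter of one-dimensional distributions under sparse sampling,'' arXiv:2606.10096.

\bibitem[Peyre(2018)]{peyre} Peyre, R. (2018), ``Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance,'' \emph{ESAIM: Control, Optimisation and Calculus of Variations}, 24, 1489--1501.

\bibitem[Robins et~al.(1994)]{robins} Robins, J. M., Rotnitzky, A., and Zhao, L. P. (1994), ``Estimation of regression coefficients when some regressors are not always observed,'' \emph{Journal of the American Statistical Association}, 89, 846--866.

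\bibitem[Vinayak et~al.(2019)]{vinayak} Vinayak, R. K., Kong, W., Valiant, G., and Kakade, S. (2019), ``Maximum likelihood estimation for learning populations of parameters,'' in \emph{Proceedings of the 36th International Conference on Machine Learning}.

\bibitem[Yu(1994)]{yu} Yu, B. (1994), ``Rates of convergence for empirical processes of stationary mixing sequences,'' \emph{The Annals of Probability}, 22, 94--116.

\bibitem[Zhou et~al.(2021)]{zlz} Zhou, F., Li, P., and Zhang, C.-H. (2021), ``High-order statistical functional expansion and its application to some nonsmooth problems,'' arXiv:2112.15591.

\bibitem[Zhou and M\"uller(2024)]{zhoumuller} Zhou, Y. and M\"uller, H.-G. (2024), ``Wasserstein regression with empirical measures and density estimation for sparse data,'' \emph{Biometrics}, 80, ujae127.

\end{thebibliography}

\clearpage
\begin{center}{\Large Supplementary Material}\end{center}
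\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

The letters $c$ and $C$ denote positive constants that may change between lines. Unless stated otherwise they depend only on $s,\sbar,L,\epsilon,K$, and not on $n,r,\delta,\beta$. In the lower bounds they do not depend on $\epsilon$ or $K$.

\section{Proof of Theorem \ref{thm:upper}}

Suppose first that $\delta>0$. Since $d\ge r/(4p)$, $p\ge\min(r/2,\log n)$ and $\delta\le\delta^\kappa$,
\begin{equation}\label{eq:Jn}
J_n^{-1}\le C\delta/\sqrt{rp}\le C\omega^{1/s}.
\end{equation}
Since $x^{1/(2s)}\le1+x$ for $x\ge0$, we also have
\begin{equation}\label{eq:elem}
\big(n^{-1+1/(4s)}\omega^{1/s}\big)^{1/2}=n^{-1/2-1/(8s)}(\sqrt n\,\omega)^{1/(2s)}\le\omega_*,\qquad\omega_*:=\omega+n^{-1/2-1/(8s)}.
\end{equation}

Let $D_i=\widehat Z_i-Z_i$ and $R_i=\widehat Z_i-\cC\bar Y_i^{-1}$. By Lemma \ref{lem:frame}(a), $\E|D_i-R_i|^2\le B^2\beta^2$. Let $\rho_a=0$ under Assumption \ref{a:nuis}(a), and $\rho_a(X)=\E(D\mid A=a,X)$ under Assumption \ref{a:nuis}(b). In both cases $\tilde m_a=\widehat m_a-\rho_a$ estimates $\cC m_a$ with error $O_P(\varrho_m)$ in $L^2(P_X)$. Put
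\[
\Xi=\rho_1(X)-\rho_0(X)+\widehat w\{D-\rho_A(X)\},
\]
and let $\E_i$ denote expectation given the data outside the fold of unit $i$. Suppressing the argument $X$, we have
\begin{align*}
\widehat c-\cC\Pn\varphi&=\underbrace{\Pn\{\tilde m_1-\tilde m_0+\widehat w(Z-\tilde m_A)-\cC\varphi\}}_{\mathrm I}\\
&\quad+\underbrace{n^{-1}\sum_i(\Xi_i-\E_i\Xi_i)}_{\mathrm{II}}+\underbrace{n^{-1}\sum_i\E_i\Xi_i}_{\mathrm{III}}.
\end{align*}

\begin{claim}\label{c:I}
$|\mathrm I|=O_P\{\varrho_m\varrho_\pi+n^{-1/2}(\varrho_m+\varrho_\pi)\}$.
\end{claim}

This is the usual cross-fitting argument. The treated arm contributes the summand
\[
(1-A/\widehat\pi)(\tilde m_1-\cC m_1)+A(1/\widehat\pi-1/\pi)(Z-\cC m_1).
\]
Given the training data, its mean is $\int(1-\pi/\widehat\pi)(\tilde m_1-\cC m_1)\,\dd P_X$, which is $O_P(\varrho_m\varrho_\pi)$ by the Cauchy--Schwarz inequality. Its second moment is $O_P(\varrho_m^2+\varrho_\pi^2)$, because $|Z-\cC m_1|\le B$. The summands in a fold are conditionally independent, so Chebyshev's inequality applies to each fold. The control arm is handled in the same way with $1-A$, $1-\pi$ and $1-\widehat\pi$.

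\begin{claim}\label{c:R}
$\E|\E(R_{ij}\mid U_i)|\le\epsilon b_j$ and $\E R_{ij}^2\le8B^2\tau^2e^{3Bj\tau}$.
\end{claim}

By \eqref{eq:L}, $R_{ij}=\int_0^1[Q_{\Phi_j}\{x_i(t),y_i(t)\}-\Phi_j\{\bar Y_i(t)\}]\,\dd t$. Given $U_i$, the group averages at $t$ are independent, with mean $\bar Y_i(t)$ and variance at most $v_i(t)/d$. Jensen's inequality gives $\E\int_0^1(v_i/d)^l\,\dd t\le\tau^{2l}$ for $1\le l\le p\le q$. The first bound now follows from Proposition \ref{prop:newton} and Lemma \ref{lem:frame}(b). The same two results, with Jensen's inequality in $t$ and Minkowski's inequality for the measure $P\times\dd t$, give
\[
(\E R_{ij}^2)^{1/2}\le\frac2j\sum_{l=1}^p\frac{(\sqrt2Bj\tau)^l}{l!}\le2\sqrt2B\tau e^{\sqrt2Bj\tau}.
\]

\begin{claim}\label{c:II}
$n^{-1}\E|D_i|^2\le C(\beta+\omega_*)^2$, and $|\mathrm{II}|=O_P(\beta+\omega_*)$.
\end{claim}

By Claim \ref{c:R}, the bound $p\le1+\log n$ and \eqref{eq:Jn},
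\[
\E|R_i|^2\le CJ_n\tau^2e^{3BJ_n\tau}\le CJ_n^{-1}p^2e^{p/(8\sbar)}\le Cn^{1/(4s)}\omega^{1/s}.
\]
Together with \eqref{eq:elem}, this proves the first assertion. By positivity and Jensen's inequality, $\E|\rho_a(X)|^2\le\epsilon^{-1}\E|D_i|^2$. As $|\widehat w|\le1/\epsilon$, it follows that $\E|\Xi_i|^2\le C\E|D_i|^2$. Conditional independence within folds yields $\E|\mathrm{II}|^2\le Kn^{-2}\sum_i\E|\Xi_i|^2$, and hence the second assertion.

\begin{claim}\label{c:III}
$\mathrm{III}=\mathrm{III}'+\mathrm{III}''$, where $|\mathrm{III}'_j|\le b_j$ for all $j\le J_n$ and $|\mathrm{III}''|\le B\beta/\epsilon$.
\end{claim}

Under Assumption \ref{a:nuis}(a), $\E_i\Xi_i=\E_i(\widehat w_iD_i)$. Under (b), $D-\rho_A(X)$ has mean zero given $(A,X)$, so $\E_i\Xi_i=\E(\rho_1-\rho_0)=\E(w_iD_i)$. In either case, given the training data, the weight is a function of $U_i$ bounded by $1/\epsilon$. Let $\mathrm{III}'$ and $\mathrm{III}''$ be the contributions of $R_i$ and $D_i-R_i$. The first is bounded by conditioning on $U_i$ and using Claim \ref{c:R}, and the second by $\E|D_i-R_i|\le B\beta$.

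\begin{claim}\label{c:J}
There is a real $J\in(0,J_n]$ with $J^{-s}\le C\omega$ and $(\sum_{j\le J}b_j^2)^{1/2}\le C\omega_*$.
\end{claim}

The formula for $b_j$ is increasing in $j$, and $(2p)!\ge(2p/e)^{2p}$. Thus
\[
\epsilon\Big(\sum_{j\le J}b_j^2\Big)^{1/2}\le J^{-1/2}\Big(\frac{eBJ\tau}{2p}\Big)^{2p}\le J^{-1/2}e^{-2p}(J/J_n)^{2p}.
\]
If $p\ge\log n$, take $J=J_n$. By \eqref{eq:Jn}, $J^{-s}\le C\omega$ and the right side is at most $Cn^{-2}\le C\omega_*$.

Otherwise $p=q$, and we take $J=q\delta^{-\kappa}/(24B\sbar)$. Then $J^{-s}\le C\omega$ and $J/J_n=\tau\delta^{-\kappa}\le\delta^{1-\kappa}\le1$. The definition of $\kappa$ is equivalent to
\begin{equation}\label{eq:kappa}
2q(1-\kappa)=\kappa(s-1/2).
\end{equation}
Therefore $(J/J_n)^{2q}\le\delta^{\kappa(s-1/2)}\le(q/J)^{s-1/2}$, and the right side is at most $q^{s-1/2}e^{-2q}J^{-s}\le C\omega$.

\begin{proof}[Proof of \eqref{eq:main} and parts \textup{(i)} and \textup{(ii)}]
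The map $\mathrm{soft}_b(x)=\mathrm{sign}(x)(|x|-b)_+$ is $1$-Lipschitz. If $|y|\le b$, then $\mathrm{soft}_b(x+y)$ lies between $0$ and $x$, and within $2b$ of $x$. Hence
\[
|\mathrm{soft}_b(x+y+z)-x|\le|z|+\min(|x|,2b).
\]
Apply this to each coordinate $j\le J_n$, with $x=\langle\Pn\varphi,\psi_j^*\rangle$ and $y=\mathrm{III}'_j$. With $J$ from Claim \ref{c:J}, Lemma \ref{lem:frame}(a) gives
\[
\|\widehat\Delta-\Pn\varphi\|\le|\mathrm I|+|\mathrm{II}|+|\mathrm{III}''|+2\Big(\sum_{j\le J}b_j^2\Big)^{1/2}+\Big(\sum_{j>J}\langle\Pn\varphi,\psi_j^*\rangle^2\Big)^{1/2}.
\]
The claims bound all terms except the last. There, write $\Pn\varphi=\Delta+(\Pn-\E)\varphi$. By Lemma \ref{lem:frame}(c), $\Delta$ contributes at most $CJ^{-s}\le C\omega$. By \eqref{eq:L} and Lemma \ref{lem:frame}(b), the $j$th coefficients of $Y^{-1}$ and of $m_a(X)$ are bounded by $B/j$. So $|\langle\varphi,\psi_j^*\rangle|\le C/j$, and by \eqref{eq:elem},
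\[
\E\sum_{j>J}\langle(\Pn-\E)\varphi,\psi_j^*\rangle^2\le\frac C{nJ}\le\frac{C\omega^{1/s}}n\le C\omega_*^2.
\]
This proves \eqref{eq:main} for $\delta>0$.

If $\delta=0$, the replicates equal $\bar Y_i$ almost surely, so $R_i=0$. Claims \ref{c:I}, \ref{c:II} and \ref{c:III} hold with $\mathrm{III}'=0$. As there is no shrinkage or truncation, $\|\widehat\Delta-\Pn\varphi\|\le|\mathrm I|+|\mathrm{II}|+|\mathrm{III}''|$, and \eqref{eq:main} follows again. Finally, $\|\varphi\|$ is bounded, so parts (i) and (ii) follow from Chebyshev's inequality and the central limit theorem in a Hilbert space.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lowerproof}

We use moment matching \citep{lepski}. The device in Claim \ref{c:short} of matching about $\log n$ moments on a short interval appears in \citet{vinayak} and \citet{bhp}. The exponent $\kappa$ requires two further ingredients: a random translation, which smooths the effect map, and noise that is large only on rare occasions (Claim \ref{c:rare}).

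Write $\cF\sigma(\xi)=\int e^{\mathrm i\xi z}\,\dd\sigma(z)$, and use the same notation for functions. Let $F_{x,z}$, for $x\in[1/4,3/4]$ and $z\in[-1,1]$, be distribution functions that are affine in $z$. Let $\sigma$ be a signed measure on $[-1,1]$ with total mass zero and total variation one, and with moments $\sigma_j=\int z^j\,\dd\sigma$. Let $g$ be a density on $[1/4,3/4]$, and let $\gamma\in(0,1]$.

Define two laws $P_\pm$ by drawing, independently,
\[
A\sim\mathrm{Bernoulli}(1/2),\qquad S\sim g,\qquad T(0)\sim|\sigma|,\qquad T(1)\sim|\sigma|\pm\gamma\sigma.
\]
Put $Y(a)=F_{S,T(a)}$ and $U=(A,S,T(A))$. Given $U$, draw independent signs $\varepsilon_1,\ldots,\varepsilon_r$ with mean $T(A)$, and let the replicates be $F_{S,\varepsilon_l}$. Assumption \ref{a:rep}(a) then holds with $\bar Y=Y$. If $\int F_{x,z}^{-1}(u)\,\dd\sigma(z)=H(u-x)$ for some function $H$, the two effect maps are
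\begin{equation}\label{eq:effect}
\Delta_\pm=\pm\gamma\,g*H.
\end{equation}

The data of a unit are a function of $(A,S,\varepsilon_1,\ldots,\varepsilon_r)$. Given $T(A)=z$, the signs have density $\prod_l(1+z\varepsilon_l)$ with respect to fair signs. Products over distinct subsets of fair signs are orthonormal. The Cauchy--Schwarz inequality and subadditivity over units therefore bound the total variation distance between the two laws of the sample by
\begin{equation}\label{eq:tv}
\mathrm{TV}\le n\Big\{\sum_{j=1}^r\binom rj\sigma_j^2\Big\}^{1/2}.
\end{equation}

In this section $F_{x,z}$ puts mass $x+hz$ on $0$ and the rest on $1$, where $0<h\le1/8$. Then $F_{x,z}^{-1}(u)=I(u>x+hz)$, and $H(u)=\sigma\{z:hz<u\}$ vanishes outside $[-h,h]$. Moreover,
\begin{equation}\label{eq:binary}
|\cF H(\xi)|=|\cF\sigma(h\xi)|/|\xi|,\qquad v(t)=h^2\{1-T(A)^2\}\quad(0\le t<1).
\end{equation}
Claims \ref{c:short} and \ref{c:rare} are trivial for $\delta=0$, so we prove them for $\delta>0$.

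\begin{claim}\label{c:short}
Let $k=\min(r,\lceil\log n\rceil)$. There are $P_\pm\in\cP_n$ with $\mathrm{TV}\le1/n$ and $\|\Delta_+-\Delta_-\|\ge c(\delta/\sqrt{rk})^s$.
\end{claim}

Let $z_0=\{k/(e^5r)\}^{1/2}$, $\Omega=10k/z_0$ and $f(z)=\sin(\Omega z)/(\Omega z)$. Suppose that a polynomial $f_0$ of degree at most $k$ is within $1/4$ of $f$ on $[-z_0,z_0]$. Then $|f_0|\le5/4$ there, and $f_0(0)-f_0(\pi/\Omega)\ge1/2$. But Bernstein's inequality $|f_0'(z)|\le(5/4)k(z_0^2-z^2)^{-1/2}$ bounds this difference by $(5/4)(\pi/10)(1-\pi^2/100)^{-1/2}<0.42$, a contradiction.

By the Hahn--Banach theorem, there is thus a signed measure $\sigma$ on $[-z_0,z_0]$, of total variation one, with $\sigma_0=\cdots=\sigma_k=0$ and
\[
\frac14\le\int f\,\dd\sigma=\frac1{2\Omega}\int_{-\Omega}^\Omega\cF\sigma(y)\,\dd y.
\]
Hence $\int_{-\Omega}^\Omega|\cF\sigma|^2\ge\Omega/8$. Take $h=\delta/4$ and $J=\Omega/h=40e^{5/2}\sqrt{rk}/\delta$. By \eqref{eq:binary}, $v\le\delta^2$ and
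\[
\int_{-J}^J|\cF H|^2\ge\frac{\Omega}{8hJ^2}=\frac1{8J}\ge\frac{J^{-2s}}8.
\]
Lemma \ref{lem:smooth} and \eqref{eq:effect} now supply $g$ and $\gamma$ such that $P_\pm\in\cP_n$ have the stated separation. If $k=r$, the sum in \eqref{eq:tv} is zero. Otherwise $k\ge\log n$, and the sum is at most
\[
\sum_{j>k}(erz_0^2/j)^j\le\sum_{j>k}e^{-4j}\le n^{-4}.
\]

\begin{claim}\label{c:rare}
There are $P_\pm\in\cP_n$ with $\mathrm{TV}=0$ and $\|\Delta_+-\Delta_-\|\ge c(\delta^\kappa/r)^s$.
\end{claim}

Put $h=\delta^\kappa/25$, $\eta=\delta^2/h^2=625\,\delta^{2(1-\kappa)}$ and $J=q/h$. If $\eta>1/2$, then $\delta^\kappa\le36\delta$, and the preceding construction with $k=r$ proves the claim. Assume therefore that $\eta\le1/2$.

Let $t_k=1-k\eta/q\in[1/2,1]$ for $k=0,\ldots,q$, and define a signed measure $\tilde\sigma$ by
\[
\int f\,\dd\tilde\sigma=\sum_{k=0}^q(-1)^k\binom qk\frac{f(\sqrt{t_k})-f(-\sqrt{t_k})}{2\sqrt{t_k}}.
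\]
Its total variation is at most $2^{q+1/2}$. Let $\sigma$ be $\tilde\sigma$ divided by its total variation. The even moments vanish by symmetry. The moment of order $2l+1$ is proportional to a $q$th difference of $t^l$, so it vanishes for $l<q$. Thus $\sigma_j=0$ for all $j\le2q$. Since $r\le2q$, \eqref{eq:tv} gives $\mathrm{TV}=0$. By \eqref{eq:binary}, $v\le h^2\eta=\delta^2$.

It remains to bound $|\cF\sigma|$ from below. Fix $y\in[q/2,q]$ and let $\Gamma(t)=\sin(y\sqrt t)/\sqrt t$. The mean value theorem for finite differences gives $|\cF\tilde\sigma(y)|=(\eta/q)^q|\Gamma^{(q)}(t_*)|$ for some $t_*\in[1/2,1]$. Differentiating the power series, we find
\[
\Gamma^{(q)}(t)=\frac{(-1)^qq!\,y^{2q+1}}{(2q+1)!}\,\Theta(y\sqrt t),\qquad
\Theta(x)=\sum_{l\ge0}\frac{(-1)^l(l+q)!\,(2q+1)!}{l!\,q!\,(2l+2q+1)!}\,x^{2l}.
\]
Comparison of coefficients shows that $\Theta''+(2q+2)\Theta'/x+\Theta=0$, with $\Theta(0)=1$ and $\Theta'(0)=0$. Let $x_0$ be the first positive zero of $\Theta+\Theta'$, or infinity if there is none. Up to $x_0$ the function $e^x\Theta(x)$ increases, so $\Theta(x)\ge e^{-x}$. If $x_0$ is finite, then
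\[
0\ge(\Theta+\Theta')'(x_0)=\Theta(x_0)\{(2q+2)/x_0-2\},
\]
so $x_0\ge q+1$. It follows that $\Theta(y\sqrt{t_*})\ge e^{-q}$. Using $(2q+1)!/q!\le(3q)^{q+1}$, we obtain
\[
|\cF\sigma(y)|\ge2^{-q-1/2}\Big(\frac\eta q\Big)^q\frac{(q/2)^{2q+1}}{(3q)^{q+1}}\,e^{-q}=\frac{\eta^q}{6\sqrt2\,(24e)^q}\ge\Big(\frac\eta{625}\Big)^q=\delta^{2q(1-\kappa)}.
\]
By \eqref{eq:kappa} and $\delta^\kappa\ge1/J$, the right side is at least $J^{1/2-s}$. Integrating over $J/2\le|\xi|\le J$ gives $\int_{-J}^J|\cF H|^2\ge J^{-2s}$. Lemma \ref{lem:smooth} completes the proof of the claim, because $J=25q\delta^{-\kappa}\le25r\delta^{-\kappa}$.

\begin{claim}\label{c:easy}
There is a pair in $\cP_n$ with $\mathrm{TV}=0$ and $\|\Delta_+-\Delta_-\|\ge c\beta$, and a pair with $\mathrm{TV}\le1/2$ and $\|\Delta_+-\Delta_-\|\ge cn^{-1/2}$.
\end{claim}

Let $c_0=\min(L,1/2)$. Constant functions bounded by $c_0$ belong to $\cB^s(L)$. For the first pair, let $Y(0)$ and all replicates be the point mass at $1/2$, and let $Y(1)$ be the point mass at $1/2\pm c_0\beta$. For the second, let the replicates equal $Y$ and let $Y(0)$ be the point mass at $0$. Let $Y(1)$ be the point mass at $c_0$ with probability $1/2\pm1/(8\sqrt n)$, and the point mass at $0$ otherwise. The Kullback--Leibler divergence between the two laws of the sample is below $1/4$, so Pinsker's inequality gives $\mathrm{TV}\le1/2$.

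\begin{proof}[Proof of part \textup{(i)}]
One of the four pairs has $\mathrm{TV}\le1/2$ and separation at least $c(n^{-1/2}+\beta+\omega)$. Under one of its two laws, any estimator errs by at least half the separation with probability at least $(1-\mathrm{TV})/2\ge1/4$.
\end{proof}

\begin{proof}[Proof of part \textup{(ii)}]
For each $n$ with $\beta+\omega>0$, choose a pair with $\mathrm{TV}\le1/n$ and $a_n:=\|\Delta_+-\Delta_-\|\ge c(\beta+\omega)$. Let $V_n=\sqrt n\langle\check\Delta-\Delta_+,\Delta_+-\Delta_-\rangle/a_n$, where $\check\Delta$ is the given estimator. Since $\|\varphi\|$ is bounded, \eqref{eq:expansion} and Lindeberg's theorem show that every subsequence has a further subsequence along which $V_n$ under $P_+$, and $V_n+\sqrt na_n$ under $P_-$, have centred normal limits, possibly degenerate. As $\mathrm{TV}\to0$, both limits hold under $P_+$. This forces $\sqrt na_n\to0$.
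\end{proof}

\section{Proofs of Theorem \ref{thm:W} and Corollary \ref{cor:mix}}

\begin{proof}[Proof of Theorem \ref{thm:W}]
Constants may now depend on $r$ and $M$. We start with the upper bound. If $s\le3/2$, absorb the retained replicate into $U_i$, and apply Theorem \ref{thm:upper} with $\delta=0$ and $\beta=\alpha_n$. If $s>3/2$, Lemma \ref{lem:W} and Jensen's inequality give
\[
\sup_tv_i(t)\le(3M^2\alpha_n^2)^{2/3},\qquad\int_0^1v_i(t)\,\dd t\le rM\alpha_n^2.
\]
Also $v_i\le1/4$ and $2q=r+1$. Hence Assumption \ref{a:rep}(b) holds with $\beta=0$ and with $\delta$ from \eqref{eq:deltaW}, for which $\delta^{r+1}\le C\alpha_n^{2(r+2)/3}$. Theorem \ref{thm:upper} applies with
\[
\omega\le2\delta^{\kappa s}=2(\delta^{r+1})^{s/(r+s+1/2)}\le C\alpha_n^\vartheta.
\]

For the lower bound we may assume that $\alpha_n>0$ and $s\ge3/2$, because $\cB^s(L)$ grows as $s$ decreases and $\vartheta=1$ for all $s\le3/2$. We use the general construction of Section \ref{sec:lowerproof} with
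\[
F_{x,z}(t)=t+zh\Lambda\{(t-x)/h\},\qquad\Lambda(y)=(1-|y|)_+/2,\qquad h=\alpha_n^{2/3}/8.
\]
The densities lie in $[1/2,3/2]$. For given $x$, any two of the quantile functions differ by at most $h$, and only on $[x-h,x+h]$. The squared Wasserstein distances are thus at most $2h^3\le\alpha_n^2$, and Assumption \ref{a:W} holds.

Regard $F_{0,z}$ as an increasing bijection of the real line. Then $F_{x,z}^{-1}(u)=x+F_{0,z}^{-1}(u-x)$, so \eqref{eq:effect} holds with $H=\int F_{0,z}^{-1}\,\dd\sigma(z)$. This function is Lipschitz, bounded by $h$, and zero outside $[-h,h]$. Let $\sigma$ be a normalized finite difference of order $r+1$ on $[-1,1]$. Then $\sigma_0=\cdots=\sigma_r=0\ne\sigma_{r+1}$, so $\mathrm{TV}=0$. Integration by parts, the substitution $u=F_{0,z}(hy)$ and Taylor expansion give, as $\xi h\to0$,
\[
-\mathrm i\xi\,\cF H(\xi)=h\int_{-1}^1e^{\mathrm i\xi hy}\,\cF\sigma\{\xi h\Lambda(y)\}\,\dd y
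=\frac{h(\mathrm i\xi h)^{r+1}}{(r+1)!}\Big\{\sigma_{r+1}\int\Lambda^{r+1}+O(|\xi|h)\Big\}.
\]
So for some $c_2>0$ we have $|\cF H(\xi)|\ge ch^{r+2}|\xi|^r$ whenever $|\xi|\le c_2/h$. Take $J=c_2h^{-(r+2)/(r+s+1/2)}$, which lies in $[c_2,c_2/h]$ because $s\ge3/2$. Then
\[
\int_{-J}^J|\cF H|^2\ge ch^{2r+4}J^{2r+1}\ge cJ^{-2s}.
\]
Lemma \ref{lem:smooth} gives a pair with separation at least $cJ^{-s}\ge c\alpha_n^\vartheta$. For the term $n^{-1/2}$, take the second pair of Claim \ref{c:easy} and replace each point mass at $x$ by the uniform distribution on $[x,x+1/2]$. The two conclusions now follow as in Section \ref{sec:lowerproof}.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:mix}]
Constants may now depend on $C_0$ and $\zeta$. Given $U_i$, the joint law of the $r$ blocks is within total variation $(r-1)C_0\ell^{-\zeta}$ of the product of their marginal laws. This follows by detaching one block at a time \citep[cf.][]{yu}. Eventually $\ell\ge n^{1/s}/\log^2n$, so $nr\ell^{-\zeta}\to0$. It therefore suffices to prove \eqref{eq:expansion} when the blocks are conditionally independent, and Assumption \ref{a:nuis}(a) carries over to that law.

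The covariance of two indicators at lag $l$ is at most $C_0l^{-\zeta}$ in absolute value. So $v_i\le\delta^2$, and Assumption \ref{a:rep} holds for large $n$ with $\beta=0$. If $\delta\ge n^{-2}$, then $1-\kappa\le s/\log n$ gives $\delta^\kappa\le e^{2s}\delta$, and hence $\omega\le C(N\log n)^{-s/2}$. If $\delta<n^{-2}$, then $\kappa s\ge1/2$ gives $\omega\le2\delta^{1/2}\le2/n$. Thus $\omega=o(n^{-1/2})$, and Theorem \ref{thm:upper}(ii) applies.
\end{proof}

\section{Technical Lemmas}

\begin{lemma}\label{lem:frame}
There are smooth functions $\psi_j,\psi_j^*$ on $[0,1]$ and constants $B\ge1$, $C$ and $L_0$, all depending only on $\sbar$, with the following properties.
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\|\sum_ja_j\psi_j\|\le|a|$ for $a\in\ell^2$. For $f\in L^2[0,1]$, $f=\sum_j\langle f,\psi_j^*\rangle\psi_j$ and $\sum_j\langle f,\psi_j^*\rangle^2\le B^2\|f\|^2$.
\item $\Phi_j(x)=\int_x^1\psi_j^*$ satisfies $\|\Phi_j\|_\infty\le B/j$, and $\|\Phi_j^{(l)}\|_\infty\le(Bj)^l/j$ for all $l\ge1$.
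\item If $f\in\cB^s(L)$, then $(\sum_{j>J}\langle f,\psi_j^*\rangle^2)^{1/2}\le CLJ^{-s}$ for all real $J>0$.
\item Every difference of two quantile functions of distributions on $[0,1]$ lies in $\cB^{1/2}(L_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
We use the reflection of \citet{hestenes}, with a polynomial cut-off so that derivatives of every order are controlled. Let $\chi$ be a polynomial such that $\chi-1$ vanishes to order $\sbar$ at $0$ and $\chi$ vanishes to order $\sbar$ at $1$. Let $\nu_1,\ldots,\nu_{\sbar}$ solve the Vandermonde system $\sum_k\nu_k(-1/k)^l=1$, $0\le l<\sbar$.

Given $f$, put $f_0(u)=\chi(u)f(u)$ and $f_1(u)=\chi(u)f(1-u)$ on $[0,1]$, and let both vanish for $u>1$. Extend $f$ to $[-\sbar,1+\sbar]$ by
\[
\cE f(-x)=\sum_k\nu_kf_0(x/k),\qquad\cE f(1+x)=\sum_k\nu_kf_1(x/k),\qquad0<x\le\sbar.
\]
The operator $\cE$ is bounded on $L^2$. If $f\in H^{\sbar}$, the derivatives of $\cE f$ of order below $\sbar$ match at every junction and vanish at the two endpoints. So $\cE$ is also bounded from $H^{\sbar}[0,1]$ into the periodic Sobolev space of the larger interval.

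Let $\psi_j$ be the real orthonormal trigonometric basis of the larger interval, ordered by frequency. For $j\ge2$ the frequency of $\psi_j$ is of order $j$. Let $\psi_j^*=\cE^*\psi_j$, where $\cE^*$ is the adjoint. Explicitly,
\[
\psi_j^*(u)=\psi_j(u)+\sum_kk\nu_k\big\{\chi(u)\psi_j(-ku)+\chi(1-u)\psi_j(1+k-ku)\big\}.
\]
The numbers $\langle f,\psi_j^*\rangle$ are the Fourier coefficients of $\cE f$, so (a) follows from Parseval's identity and restriction to $[0,1]$.

All derivatives of $\chi$ are bounded by one constant. Leibniz's rule therefore gives $\|(\psi_j^*)^{(l)}\|_\infty\le C(1+Cj)^l$ for every $l\ge0$. One integration by parts gives $\|\Phi_j\|_\infty\le C/j$. This proves (b).

For (c) with $J\ge1$, take $h=1/J$ in the definition of $\cB^s(L)$. The tail is at most $B\|f-f_h\|+CJ^{-\sbar}\|f_h\|_{H^{\sbar}}\le CLJ^{-s}$. For $J<1$, use (a) and $\|f\|\le L$.

For (d), \eqref{eq:L} and (b) give $|\langle f,\psi_j^*\rangle|\le2B/j$. Hence $f_h=\sum_{j\le1/h}\langle f,\psi_j^*\rangle\psi_j$ satisfies $\|f-f_h\|\le Ch^{1/2}$ and $\|f_h\|_{H^{\sbar}}\le Ch^{1/2-\sbar}$.
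\end{proof}

\begin{lemma}\label{lem:smooth}
Let $H$ vanish outside $[-1/8,1/8]$ and satisfy $|H|\le1$. Suppose that $\int_{-J}^J|\cF H|^2\ge c_1J^{-2s}$ for some $J\ge c_1>0$. Then there are a density $g$ on $[1/4,3/4]$ and $\gamma\in(0,1]$ such that $\pm\gamma\,g*H\in\cB^s(L)$ and $\|\gamma\,g*H\|\ge cJ^{-s}$. The constant $c>0$ depends only on $c_1,s,\sbar,L$.
\end{lemma}

\begin{proof}
After multiplying $J$ by a constant, we may assume that $c_1=1$ and that $J$ exceeds any prescribed constant. Norms in this proof are taken over the real line.

Fix a Schwartz probability density $G$ such that $\cF G$ has compact support and $|\cF G|\ge1/2$ on $[-1,1]$. Such a density is obtained by squaring, normalizing and rescaling a real band-limited Schwartz function. Put $G_J(x)=JG(Jx)$ and $a=\|G_J*H\|$. Plancherel's identity gives
\[
a\ge(8\pi)^{-1/2}J^{-s},\qquad\|G_J*H\|_{H^{\sbar}}\le CJ^{\sbar}a.
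\]
Fix a smooth $\chi_0$ with values in $[0,1]$ that equals one on $[-1/8,1/8]$ and vanishes outside $[-1/4,1/4]$. The rapid decay of $G$ and its derivatives gives, for large $J$,
\[
\|\{(1-\chi_0)G_J\}*H\|_{H^{\sbar}}\le\|(1-\chi_0)G_J\|_{H^{\sbar}}\le CJ^{-s-1}\le a/2.
\]

Let $g(x)$ be the density proportional to $(\chi_0G_J)(x-1/2)$. Then $g*H$ is supported in $[1/8,7/8]$. Since $\int\chi_0G_J\le1$, the last two displays give $\|g*H\|\ge a/2$ and $\|g*H\|_{H^{\sbar}}\le CJ^{\sbar}\|g*H\|$. For a small enough constant $c\le L$, we can thus choose $\gamma\le1$ such that $f=\gamma\,g*H$ satisfies $\|f\|=cJ^{-s}$ and $\|f\|_{H^{\sbar}}\le LJ^{\sbar-s}$. Taking $f_h=0$ for $h\ge1/J$ and $f_h=f$ for $h<1/J$ shows that $f\in\cB^s(L)$, and likewise $-f\in\cB^s(L)$.
\end{proof}

The second inequality of the next lemma is a one-dimensional form of a known comparison between $W_2$ and a negative Sobolev norm \citep{peyre}.

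\begin{lemma}\label{lem:W}
Let $F$ and $G$ be distribution functions on $[0,1]$, and let $F$ have a density bounded by $M$. Then
\[
\|G-F\|_\infty^3\le3M^2W_2^2(F,G),\qquad\|G-F\|^2\le MW_2^2(F,G).
\]
\end{lemma}

\begin{proof}
If $u$ lies strictly between $F(t)$ and $G(t)$, then $t$ lies between $F^{-1}(u)$ and $G^{-1}(u)$, and
\[
|u-F(t)|\le M|F^{-1}(u)-t|\le M|F^{-1}(u)-G^{-1}(u)|.
\]
For fixed $t$, squaring and integrating over these $u$ gives $|G(t)-F(t)|^3/3\le M^2W_2^2(F,G)$. Integrating the first inequality over all such pairs $(t,u)$ gives $\|G-F\|^2/2\le MW_2^2(F,G)/2$.
\end{proof}

\end{document}
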